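# Between small and large deviations in the free energy of the Sherrington–Kirkpatrick model at and above the critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading logarithmic order, the probability that $\ln Z$ exceeds its annealed value by an amount $x$ that is large but not extensive, in the Sherrington–Kirkpatrick model with Gaussian couplings and no field. For fixed $0<\beta<1$ the tail is Gaussian up to an explicit threshold of order $\sqrt N$. From there on, throughout $x=o(N)$, it equals $e^{-NI_\beta+o(N)}$, where $I_\beta=(\beta^{-2}-\beta^2)/4+\ln\beta$. Across the threshold the top eigenvalue of the conditioned coupling matrix jumps from $2$ to $\beta+1/\beta$. The same rate $I_\beta$ governs the event that the spin-glass susceptibility exceeds any diverging subextensive level. At $\beta=1$ the tail is Gaussian up to $x=\frac14\ln N$ and exponential with slope two afterwards. The main tool for $\beta<1$ is a moment bound in which the number of replicas is a stopping time.

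## I. Introduction

The distribution of the free energy over samples is usually studied at its two ends. A limit theorem describes the peak, and the moments of the partition function describe extensive deviations. The range in between is of interest for several reasons:

- Matching arguments [1] extrapolate across it to predict the width of the peak.
- If the moments have a first-order transition in the replica number, their Legendre transform does not describe it.
- The samples responsible for a deviation may change their nature inside it.

Let $J$ be a GOE matrix: symmetric, $N\times N$, with independent centered Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it. For $\sigma\in\{-1,1\}^N$ put

$$H(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad Z=\sum_\sigma e^{\beta H(\sigma)},\qquad W=\frac{Z}{\mathbb EZ},\qquad X=\ln W. \tag{1}$$

Large $X$ means an unusually low free energy $f=-\ln Z/(\beta N)$.

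Parisi and Rizzo [2] worked out the phase diagram of $\mathbb EZ^n$ in the plane of $n$ and the temperature. For $\beta<1$ they found a first-order transition in $n$. They inferred that an interval of free energies next to the typical one has superexponentially small probability. At $\beta=1$ the transition line ends at $n=2$, and their large deviation function suggests a tail $e^{-2x}$. They observed that matching would then give a bounded variance, although the variance was expected to diverge.

In both cases the peak and the far tail do not appear to fit together. We ask how they are actually joined.

The peak is known. Aizenman, Lebowitz and Ruelle [3] proved a central limit theorem for $\beta<1$. Du and Huang [4] proved one at $\beta=1$, with the variance $\frac16\ln N$ predicted by Aspelmeier [5]. The exponential growth rates of the positive moments are due to Talagrand [6]. For $\beta>1$, Aronow and Lopatto [7] obtained upper-tail estimates with exponent $6/5$, and Pei [8] identified the constant in the large deviation regime.

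The closest earlier work is Talagrand's study of both tails for $\beta<1$, which gives deviation bounds of Gaussian type [9]. We know of no result that locates the end of the Gaussian range or identifies what follows it, either for $\beta<1$ or for $\beta=1$.

For fixed $\beta<1$ we find a sharp transition at $x$ of order $\sqrt N$, followed by a plateau (Theorems 1 and 2). The height of the plateau is also the cost of an unbounded susceptibility (Theorem 3). Along the way we show that the interval excluded in [2] has only exponentially small probability. At $\beta=1$ the Gaussian and exponential tails meet tangentially on the scale $\ln N$ (Theorem 4).

Section II lists the known facts that we use and introduces the stopped replicas. Section III treats $\beta<1$ and Section IV treats $\beta=1$. Section V returns to the matching argument, and Section VI concludes. Two technical lemmas are proved in the appendices.

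## II. A Random Number of Replicas

We write $\Psi$ for the standard normal distribution function and $\lambda_{\max}$ for the top eigenvalue, of $J$ unless another matrix is named. Constants $C$ do not depend on $N$ and may change from line to line.

The variable $X$ has no atoms and is a convex Lipschitz function of a Gaussian vector. Besides standard Gaussian concentration and comparison, we use four facts.

**(F1)** For fixed $0<\beta<1$, $X$ converges in law to $\mathcal N(-s^2/2,s^2)$ [3], where

$$s^2=-\tfrac12\ln(1-\beta^2)-\tfrac12\beta^2. \tag{2}$$

For $\beta=1$, $(X+\frac1{12}\ln N)/(\frac16\ln N)^{1/2}$ converges in law to $\mathcal N(0,1)$ [4, Theorem 1.3].

**(F2)** If $F$ is a convex Lipschitz function of a Gaussian vector, then $x\mapsto\Psi^{-1}(\mathbb P(F\le x))$ is concave, by Ehrhard's inequality [10]. In particular, the mean of $F$ is at least its median. The use of this concavity for deviation bounds follows Paouris and Valettas [11].

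**(F3)** For such $F$, the function $n\mapsto n^{-1}\ln\mathbb Ee^{nF}$ is convex on $\mathbb R$ [12, Theorem 1]. Comparison with its tangent at zero gives, for $u>0$,

$$2\ln\mathbb Ee^{F/2}\ge\mathbb EF+\tfrac14\operatorname{Var}F,\qquad \mathbb P(F\le\mathbb EF-u)\le e^{-u^2/(2\operatorname{Var}F)}.$$

**(F4)** The eigenvalue $\lambda_{\max}$ satisfies a large deviation principle at speed $N$. Its rate is $\frac12\int_2^\lambda\sqrt{u^2-4}\,du$ for $\lambda\ge2$ and $+\infty$ for $\lambda<2$ [13]. Moreover, $\mathbb P(\lambda_{\max}\ge2+u)\le Ce^{-Nu^{3/2}/C}$ for $0<u\le1$ [14].

Consider a sequence of configurations $\sigma^1,\sigma^2,\dots$, with overlaps $R_{ab}=\sigma^a\cdot\sigma^b/N$ and natural filtration $\mathcal F_n$. We write $\langle\cdot\rangle$ when they are independent samples from the Gibbs measure, and $\mathbf E,\mathbf P$ when they are independent and uniform. Set

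$$S_n=\sum_{a<b\le n}R_{ab}^2,\qquad \Omega_n=e^{\frac{\beta^2}2\left(NS_n-\binom n2\right)},\qquad \Sigma_n=\frac1N\sum_{a\le n}\left(\sigma^a(\sigma^a)^{T}-\mathrm{Id}\right). \tag{3}$$

Let $B$ be a Borel set of matrices and $D\in\mathcal F_n$. Completing the square in the Gaussian density gives

$$\mathbb E\big[W^n1_B(J)\langle1_D\rangle\big]=\mathbf E\big[1_D\,\Omega_n\,\mathbb P(J+\beta\Sigma_n\in B)\big]. \tag{4}$$

A Gaussian bound at level $x$ calls for about $x/s^2$ replicas. Moments of such high order are dominated by strongly aligned replicas and are far too large. We therefore add replicas one at a time and stop when they begin to align.

**Lemma 1.** *Let $\tau\ge1$ be a bounded stopping time, $D\in\mathcal F_\tau$ and $x\in\mathbb R$. Then*

$$\mathbb E\big[1_{X\ge x}1_B(J)\langle1_D\rangle\big]\le\mathbf E\big[1_D\,e^{-\tau x}\,\Omega_\tau\,\mathbb P(J+\beta\Sigma_\tau\in B)\big]. \tag{5}$$

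*Proof.* Split $D$ into the sets $D\cap\{\tau=n\}\in\mathcal F_n$. On the $n$th set use $1_{X\ge x}\le e^{-nx}W^n$ and (4). ∎

## III. The High-Temperature Region

Throughout this section $0<\beta<1$ is fixed. Put

$$I=I_\beta=\tfrac14(\beta^{-2}-\beta^2)+\ln\beta,\qquad x_*=s\sqrt{2NI}.$$

The number $I$ is positive and equals the rate in (F4) at $\lambda=\beta+1/\beta$.

**Theorem 1.** *Fix $0<\beta<1$. If $x_N\to\infty$ and $x_N/N\to0$, then*

$$-\ln\mathbb P(X\ge x_N)=(1+o(1))\min\Big\{\frac{x_N^2}{2s^2},\;NI\Big\}. \tag{6}$$

**Theorem 2.** *Under the same assumptions, condition on $X\ge x_N$. Then $\lambda_{\max}$ converges in probability to $2$ if $\limsup x_N/x_*<1$, and to $\beta+1/\beta$ if $\liminf x_N/x_*>1$.*

**Theorem 3.** *Fix $0<\beta<1$, and let $\chi=N\langle R_{12}^2\rangle$ be the spin-glass susceptibility. If $K_N\to\infty$ and $K_N/N\to0$, then $N^{-1}\ln\mathbb P(\chi\ge K_N)\to-I$.*

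We need the following estimates for spiked matrices, proved in Appendix A.

**Lemma 2.** *Let $u>0$.*

*(i) If $\theta\ge1$ and $\Pi$ is a deterministic orthogonal projection of rank $k$, then*
$$\mathbb P\big(\lambda_{\max}(J+\theta\Pi)\ge\theta+\theta^{-1}+2\sqrt{k/N}+u\big)\le e^{-Nu^2/4}.$$

*(ii) Let $\theta>1$, $\gamma=1-\theta^{-2}$, and let $v$ be a deterministic unit vector. If $\lambda=\theta+\theta^{-1}-4/(N\gamma)-u$ is positive, then*
$$\mathbb P\big(\lambda_{\max}(J+\theta vv^T)\le\lambda\big)\le e^{-Nu^2/(12\gamma)}.$$

### A. The Stopping Rule

Let $A_n$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $R_{ab}$. Its top eigenvalue $c_n$ is nonnegative and nondecreasing in $n$.

Under the weight $\Omega_{n+1}$, the new replica sees a Hopfield model whose patterns are the earlier replicas. That model is subcritical as long as $\beta^2(1+c_n)<1$. Accordingly we define

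$$c_*=\beta^{-2}-1,\qquad w(u)=\frac1{1+u}-\beta^2.$$

The function $w$ is decreasing, it is positive on $[0,c_*)$, and direct integration gives $\frac12\int_0^{c_*}uw(u)\,du=I$.

Fix $0<\varepsilon<\min(1,c_*/3)$ and set

$$\bar c=c_*-\varepsilon,\qquad s_\varepsilon^2=s^2+\varepsilon,\qquad V(c)=\frac{1-\varepsilon}2\int_{2\varepsilon}^{\bar c}1_{u\le c}\,uw(u)\,du.$$

Then $I_\varepsilon:=V(\bar c)$ increases to $I$ as $\varepsilon\downarrow0$. Choose $\eta>0$ so small that

$$5\eta\le\varepsilon w(\bar c),\qquad -\tfrac12\ln(1-\beta^2-2\eta)\le s_\varepsilon^2+\tfrac12\beta^2,$$

and put $U_n=V(c_n)+\eta S_n$. Given an integer $m\ge1$, let $\tau$ be the first $n\ge1$ for which

$$\eta S_n\ge I+1,\qquad\text{or}\qquad c_n\ge\bar c,\qquad\text{or}\qquad n=m.$$

**Proposition 1.** *For every $\Lambda>0$ there is $C_0=C_0(\beta,\varepsilon,\Lambda)$ such that, for $1\le m\le\Lambda\sqrt N$,*

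$$\mathbf E\Big[\Omega_\tau\exp\big(NU_\tau-\tfrac12s_\varepsilon^2\tau^2-C_0\tau\big)\Big]\le1. \tag{7}$$

*Proof.* We have $\Omega_1=1$ and $U_1=0$, so it suffices to show that the process in (7), stopped at $\tau$, is a supermartingale.

Condition on $\mathcal F_n$, on the event $\tau>n$. Write

$$c=c_n,\qquad c'=c_{n+1},\qquad \Delta=V(c')-V(c),\qquad r=(R_{a,n+1})_{a\le n}.$$

Since $S_{n+1}=S_n+|r|^2$, it is enough to prove

$$\mathbf E\Big[e^{N\Delta+\frac N2(\beta^2+2\eta)|r|^2}\,\Big|\,\mathcal F_n\Big]\le e^{C_0}(1-\beta^2-2\eta)^{-n/2}. \tag{8}$$

Let $\omega=(1-\varepsilon)w(c)\in(0,1)$. By the choice of $\eta$,

$$(1+c)(\beta^2+4\eta+\omega)=1-(1+c)(\varepsilon w(c)-4\eta)\le1-\eta. \tag{9}$$

The eigenvalues $a_i$ of $A_n$ lie in $[-1,c]$. They satisfy $\sum a_i=0$ and $\sum a_i^2=2S_n\le2(I+1)/\eta$. Hence the spectral projection $\Pi$ onto the eigenvalues greater than $\varepsilon$ has rank at most $C$.

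*Gaussian domination.* Let $Q=\mathrm{Id}+A_n$. The inequality $\cosh u\le e^{u^2/2}$ gives $\mathbf E[e^{\sqrt N z\cdot r}|\mathcal F_n]\le e^{z^TQz/2}$ for all $z\in\mathbb R^n$. Let $G\succeq0$ commute with $Q$ and satisfy $QG\prec\mathrm{Id}$. Averaging over $z\sim\mathcal N(0,G)$ yields

$$\mathbf E\big[e^{\frac N2r^TGr}\,\big|\,\mathcal F_n\big]\le\det(\mathrm{Id}-QG)^{-1/2}. \tag{10}$$

*Motion of the top eigenvalue.* Suppose $\Delta>0$. Then $c'>\max(c,2\varepsilon)$, and $\Delta\le\frac\omega2c'(c'-c)$ because $w$ decreases.

The matrix $A_{n+1}$ is $A_n$ bordered by $r$, so $c'=r^T(c'-A_n)^{-1}r$. In an eigenbasis of $A_n$ this reads

$$c'(c'-c)=\sum_ir_i^2\,\frac{c'-c}{c'-a_i}.$$

Each fraction is at most one, which implies $c'-c\le|r|^2/(2\varepsilon)$. When $a_i\le\varepsilon$ the denominator is at least $\varepsilon$, so the fraction is at most $|r|^2/(2\varepsilon^2)$. In all cases, therefore,

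$$\Delta\le\frac\omega2\min\Big\{|r|^2,\;|\Pi r|^2+\frac{|r|^4}{2\varepsilon^2}\Big\}. \tag{11}$$

*Large steps.* Let $K=\Lambda\eta^{-1}\ln(1/\eta)$. On the event $|r|^2>K/\sqrt N$, the first bound in (11) shows that the integrand of (8) is at most

$$e^{-\eta K\sqrt N}\,e^{\frac N2(\beta^2+4\eta+\omega)|r|^2}.$$

By (9) and (10), this event contributes at most $e^{-\eta K\sqrt N}\eta^{-n/2}\le1$.

*Small steps.* On the complementary event $N|r|^4\le K^2$. Use the second bound in (11), and then (10) with $G=(\beta^2+2\eta)\mathrm{Id}+\omega\Pi$. The logarithm of the contribution is at most

$$\frac{K^2}{4\varepsilon^2}+\frac{\operatorname{rank}\Pi}2\ln\frac1\eta+\sum_i\ell(a_i),\qquad \ell(a)=-\tfrac12\ln\big(1-(\beta^2+2\eta)(1+a)\big).$$

Here we used (9) on the range of $\Pi$, and the fact that $\ell\ge0$. By (9), $\ell''\le1/(2\eta^2)$ on $[-1,c]$. Since $\sum a_i=0$ and $\sum a_i^2\le C$, Taylor's formula gives $\sum\ell(a_i)\le n\ell(0)+C$.

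Adding the two contributions proves (8). ∎

### B. The Upper Bound

Put $\Gamma(n)=\frac12s_\varepsilon^2n^2-n(x-C_0)$. Lemma 1 and Proposition 1 give, for any real $x$, any $1\le m\le\Lambda\sqrt N$ and any $D\in\mathcal F_\tau$,

$$\mathbb E\big[1_{X\ge x}1_B(J)\langle1_D\rangle\big]\le\max_D\;e^{\Gamma(\tau)-NU_\tau}\,\mathbb P(J+\beta\Sigma_\tau\in B). \tag{12}$$

We apply this to three events that cover all replica sequences:

- $D_1=\{\eta S_\tau\ge I+1\}$, on which $U_\tau\ge I+1$;
- $D_2=\{c_\tau\ge\bar c\}$, on which $U_\tau\ge I_\varepsilon$;
- $D_3=(D_1\cup D_2)^c$, on which $\tau=m$.

Suppose $x\to\infty$ and $x=O(\sqrt N)$. Choose $\Lambda$ with $x/s^2\le\Lambda\sqrt N$, and then take $m=\lfloor(x-C_0)/s_\varepsilon^2\rfloor$. With this choice $\Gamma\le0$ on $[0,m]$, so

$$\mathbb P(X\ge x)\le e^{-N(I+1)}+e^{-NI_\varepsilon}+e^{\Gamma(m)},\qquad \Gamma(m)=-(1+o(1))\frac{x^2}{2s_\varepsilon^2}. \tag{13}$$

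Take $x=\min(x_N,x_*)$, let $N\to\infty$, and then let $\varepsilon\downarrow0$. This proves the upper bound on the probability in Theorem 1.

### C. The Lower Bounds

By (F2), the function $\rho(x)=\Psi^{-1}(\mathbb P(X\le x))$ lies, outside $[0,1]$, below the line through its values at $0$ and $1$. By (F1), this line has bounded intercept and slope $1/s+o(1)$. Hence, for any $x=x_N\to\infty$,

$$\mathbb P(X\ge x)\ge e^{-(1+o(1))x^2/(2s^2)},\qquad \mathbb P(X\le-x)\le e^{-(1+o(1))x^2/(2s^2)}. \tag{14}$$

The next statement completes the proof of Theorem 1.

**Proposition 2.** *For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ such that, for large $N$,*

$$\mathbb P(\delta N\le X\le\varepsilon N)\ge e^{-N(I+\varepsilon)}. \tag{15}$$

*Proof.* We tilt by a spherical integral, as Guionnet and Husson do for the top eigenvalue [15]. Choose $\theta>1/\beta$ with $\beta\theta-1<\varepsilon$ and $I_{1/\theta}<I+\varepsilon/2$. Let $\mathbb Q$ be the law of $J=J_0+\theta vv^T$, where $J_0$ is GOE, $v=g/|g|$, and $g$ is an independent standard Gaussian vector.

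*The cost.* With $dv$ the uniform probability measure on the unit sphere,

$$\mathcal L=\frac{d\mathbb Q}{d\mathbb P}=\int e^{N\theta v^TJv/2-N\theta^2/4}\,dv.$$

For $z>\lambda_{\max}$, restrict the Gaussian integral of $e^{-N\theta y^T(z-J)y/2}$ to the unit ball. The integrand decreases along rays, and the ball has volume $(2\pi e/N)^{N/2}e^{o(N)}$. This gives

$$\frac{\ln\mathcal L}N\le\frac{\theta z}2-\frac{\theta^2}4-\frac{1+\ln\theta}2-\frac{\ln\det(z-J)}{2N}+o(1).$$

Under $\mathbb Q$, the spectrum lies in $[-2-o(1),\theta+\theta^{-1}+o(1)]$ with high probability, by Lemma 2(i). Its empirical distribution tends to the semicircle law, by interlacing. The semicircle average of $\ln(z-\cdot)$ at $z=\theta+\theta^{-1}$ is $\ln\theta+1/(2\theta^2)$.

So the limit of the right side tends to $I_{1/\theta}$ as $z\downarrow\theta+\theta^{-1}$. It follows that $\mathbb Q(\mathcal L\le e^{N(I+\varepsilon/2)})\to1$. It remains to show that $\mathbb Q(\delta N\le X\le\varepsilon N)\to1$ for some $\delta>0$.

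*The gain is at most $\varepsilon N$.* Let $X_0$ and $\langle\cdot\rangle_0$ refer to $J_0$. Then

$$X=X_0-\tfrac12\beta\theta+\ln\big\langle e^{\beta\theta(v\cdot\sigma)^2/2}\big\rangle_0.$$

We have $(v\cdot\sigma)^2\le N$, and Gaussian domination gives $\mathbf Ee^{(1-1/N)(v\cdot\sigma)^2/2}\le\sqrt N$. Therefore $\mathbb E_{\mathbb Q}W\le\sqrt Ne^{N(\beta\theta-1)/2}$, and Markov's inequality applies.

*The gain is extensive.* Fix $h>0$ and put $Y=\langle e^{hg\cdot\sigma-Nh^2/2}\rangle_0$. The inequality $\frac12\beta\theta(v\cdot\sigma)^2\ge hg\cdot\sigma-h^2|g|^2/(2\beta\theta)$ gives

$$X\ge X_0-\tfrac12\beta\theta+\ln Y+\frac{h^2}2\Big(N-\frac{|g|^2}{\beta\theta}\Big).$$

We have $\mathbb E_gY=1$. By (4) and the bound $\mathbf P(R_{12}=q)\le e^{-Nq^2/2}$,

$$\mathbb E\big[e^{2X_0}\,\mathbb E_gY^2\big]=\mathbf E\big[\Omega_2e^{Nh^2R_{12}}\big]\le(N+1)e^{Nh^4/(2-2\beta^2)}.$$

Since $X_0$ is tight, $\mathbb E_gY^2\le e^{CNh^4}$ with high probability, where $C=C(\beta)$. For such $J_0$, the Paley–Zygmund inequality gives $\mathbb P_g(Y\ge\frac12)\ge\frac14e^{-CNh^4}$.

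The function $\ln Y$ is $h\sqrt N$-Lipschitz in $g$. Gaussian concentration first forces $\mathbb E_g\ln Y\ge-CNh^3$ for large $N$, and then gives $\ln Y\ge-CNh^3$ with high probability. Thus, with $\mathbb Q$-probability tending to one,

$$\frac XN\ge\frac{h^2}2\Big(1-\frac1{\beta\theta}\Big)-Ch^3.$$

The right side is positive for small $h$. ∎

### D. The Largest Eigenvalue

We prove Theorem 2. Fix $0<\delta<1$. The nonzero eigenvalues of $\Sigma_\tau+(\tau/N)\mathrm{Id}$ are those of $\mathrm{Id}+A_\tau$. Hence there are a unit vector $v$ and a projection $\Pi$ of rank at most $\tau=O(\sqrt N)$ such that

$$\beta(1+c_\tau)vv^T-(\tau/N)\mathrm{Id}\;\preceq\;\beta\Sigma_\tau\;\preceq\;\beta(1+c_\tau)\Pi. \tag{16}$$

*Above the threshold.* For some $\alpha>0$ and all large $N$ we have $x_N\ge x:=(1+\alpha)x_*$. Let $B=\{\lambda_{\max}\le\beta+1/\beta-\delta\}$.

On $D_2$ the spike in (16) has strength at least $1/\beta-\beta\varepsilon$. For small $\varepsilon$ and large $N$, Lemma 2(ii) then gives $\mathbb P(J+\beta\Sigma_\tau\in B)\le e^{-N\delta^2/48}$. By (12),

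$$\mathbb P(X\ge x,\,B)\le e^{-N(I+1)}+e^{-N(I_\varepsilon+\delta^2/48)}+e^{\Gamma(m)}.$$

For small $\varepsilon$, every term is exponentially smaller than $\mathbb P(X\ge x_N)=e^{-NI+o(N)}$. By (F4), so is $\mathbb P(\lambda_{\max}\ge\beta+1/\beta+\delta)$.

*Below the threshold.* Take $x=x_N$ and $B=\{\lambda_{\max}\ge2+\delta\}$. On $D_3$ there are two cases.

- If $c_\tau\le1/\beta-1$, then (16) and Lemma 2(i) with $\theta=1$ give $\mathbb P(J+\beta\Sigma_\tau\in B)\le e^{-N\delta^2/16}$ for large $N$.
- Otherwise $U_\tau\ge V(1/\beta-1)$, which has a positive limit as $\varepsilon\downarrow0$.

Thus there is $\alpha>0$, the same for all small $\varepsilon$, such that

$$\mathbb P(X\ge x_N,\,B)\le2e^{-NI_\varepsilon}+e^{\Gamma(m)-\alpha N}.$$

Since $\limsup x_N^2/(2s^2N)<I$, for small $\varepsilon$ this is exponentially smaller than the lower bound in (14). By (F4), so is $\mathbb P(\lambda_{\max}\le2-\delta)$. ∎

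### E. The Spin-Glass Susceptibility

We prove Theorem 3. By (14), the event $X\le-2x_*$ has probability at most $e^{-(4+o(1))NI}$, so it can be discarded.

Use (12) with $x=-2x_*$ and $m=\lfloor\alpha\sqrt N\rfloor$, where $0<\alpha<1$. For large $N$ we have $\Gamma\le C\alpha N$ on $[0,m]$, with $C=C(\beta)$.

If $\chi\ge K_N$, then $\langle S_m\rangle\ge\binom m2K_N/N\to\infty$. Since $S_m\le N$, the event $\eta S_m\ge I+1$ then has Gibbs probability at least $1/N$. This event is contained in $D_1\cup D_2$, so

$$\mathbb P(\chi\ge K_N,\;X\ge-2x_*)\le Ne^{C\alpha N-NI_\varepsilon}.$$

Letting $\alpha,\varepsilon\downarrow0$ gives the upper bound.

For the lower bound, use the standard Gaussian coordinates $\sqrt NJ_{ij}$, $i<j$. In these coordinates

$$|\nabla X|^2=\frac{\beta^2}N\sum_{i<j}\langle\sigma_i\sigma_j\rangle^2\le\chi.$$

Markov's inequality gives $\mathbb P(X\le1)>1/2$. By Gaussian isoperimetry, outside an event of probability at most $e^{-N(I+1)}$, the distance to $\{X\le1\}$ is at most $\sqrt{2N(I+1)}$. Convexity then gives $X-1\le\sqrt{2N(I+1)\chi}$.

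Outside that exceptional event, $X\ge\delta N$ therefore implies $\chi\ge N/C\ge K_N$. Proposition 2 concludes the proof. ∎

## IV. At the Critical Temperature

**Theorem 4.** *Let $\beta=1$.*

*(a) For fixed $y>-1/12$ we have $\mathbb P(X\ge y\ln N)=N^{-\kappa(y)+o(1)}$, where*

$$\kappa(y)=\begin{cases}3\,(y+\frac1{12})^2,& y\le\frac14,\\[2pt] 2y-\frac16,& y\ge\frac14.\end{cases} \tag{17}$$

*(b) If $x_N/\ln N\to\infty$ and $x_N/N\to0$, then $-\ln\mathbb P(X\ge x_N)=(2+o(1))x_N$.*

*(c) For fixed real $0<n<2$ we have $\mathbb EW^n=N^{n(n-1)/12+o(1)}$.*

It is well known that $\mathbb EW^2$ has order $N^{1/4}$; this also follows from (19) below. So the exponent in (c) jumps from $1/6$ to $1/4$ at $n=2$, the end point of the first-order line of [2].

### A. Two Planted Replicas

The representation by two spikes, and the role of overlaps of order $N^{-1/3}$, are taken from Du and Huang [4]. They reweight by the spherical partition function, whereas we truncate the top eigenvalue.

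Let $\mathbb P_q$ be the law of $J+\Sigma_2$ for two fixed replicas with overlap $q$. By gauge and permutation symmetry, the law of $(X,\lambda_{\max})$ under $\mathbb P_q$ depends only on $|q|$. For events $B$ determined by this pair, (4) becomes

$$\mathbb E[W^21_B]=\sum_q\pi_q\,\mathbb P_q(B),\qquad \pi_q=\mathbf P(R_{12}=q)\,e^{(Nq^2-1)/2}. \tag{18}$$

Here and below $q$ ranges over the possible overlaps, which are spaced by $2/N$. Stirling's formula gives

$$C^{-1}N^{-1/2}e^{-CNq^4}\le\pi_q\le CN^{-1/2}e^{-Nq^4/C}. \tag{19}$$

There is an absolute constant $C_1$ such that

$$\mathbb P(\lambda_{\max}>2+u^2/4)\le C_1e^{-Nu^3/C_1},\qquad \mathbb P_q(\lambda_{\max}\le2+q^2/4)\le C_1e^{-N|q|^3/C_1} \tag{20}$$

for all $0<u\le1$ and all $q$. The first bound is (F4).

For the second, we may assume $q>0$ and $Nq^3\ge64$. For some unit vector $v$ we have $\Sigma_2\succeq\theta vv^T-(2/N)\mathrm{Id}$, where $\theta=1+q$. In the notation of Lemma 2(ii),

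$$\theta+\theta^{-1}\ge2+\frac{q^2}2,\qquad \frac{3q}4\le\gamma\le2q,\qquad \frac4{N\gamma}+\frac2N\le\frac{q^2}8.$$

That lemma with $u=q^2/8$ gives the claim.

Given a level $0\le x=o(N)$, set

$$t=x+\ln N,\qquad \delta=(7C_1t/N)^{1/3},\qquad B=\{\lambda_{\max}\le2+\delta^2/4\}.$$

Then $\delta\to0$, and for large $N$,

$$\mathbb P(B^c)\le e^{-6t},\qquad \mathbb P_q(B)\le e^{-6t}\quad\text{if }|q|\ge\delta. \tag{21}$$

On $B$ use $1_{X\ge x}\le e^{-2x}W^2$, followed by (18) and (19). There are $O(N\delta)$ values of $q$ with $|q|<\delta$. So for $x\le x'\le\infty$,

$$\mathbb P(x\le X\le x')\le Ce^{-2x}\Big[N^{1/6}t^{1/3}\max_{|q|<\delta}\mathbb P_q(X\le x')+N^{-5}\Big]. \tag{22}$$

In particular,

$$\mathbb P(X\ge x)\le CN^{1/6}t^{1/3}e^{-2x}. \tag{23}$$

This is the upper bound on the probability in (b), and in (a) for $y\ge1/4$.

### B. The Gaussian Range

By (F2), the function

$$\rho_N(y)=\frac{\Psi^{-1}(\mathbb P(X\le y\ln N))}{\sqrt{\ln N}}$$

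is concave. By (F1), it tends to zero at $y_0=-1/12$, and its chord from $y_0$ to $y_0+(6\ln N)^{-1/2}$ has slope tending to $\sqrt6$. Therefore

$$\limsup\rho_N(y)\le\sqrt6\,(y+\tfrac1{12})\qquad\text{for }y>y_0.$$

On the other hand, (23) gives $\mathbb P(X\ge\frac14\ln N)\le N^{-1/3+o(1)}$. This means $\liminf\rho_N(1/4)\ge\sqrt{2/3}$, which is exactly the value of the line at $1/4$.

Concavity now forces $\rho_N$ to converge to the line on all of $[y_0,1/4]$. This proves (a) for $y\le1/4$.

### C. The Exponential Range

For the lower bound we show that, as $q$ varies, the planted models produce every intermediate value of $X$. Let $\mu(q)=\mathbb E_qX$. The following lemma is proved in Appendix B.

**Lemma 3.** *Let $\beta=1$, let $N$ be large, and let $(\ln N/N)^{1/3}\le d\le1/50$. For $0\le q\le d$, with an absolute constant $C$,*

$$\mu(q)\le CNd^3,\qquad \operatorname{Var}_qX\le CNd^3,\qquad \mu(q)-\mu(q-2/N)\le Cd^2.$$

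Let $x=y\ln N$ with $y>1/4$, or let $x=x_N$ as in (b). Define $t,\delta,B$ as above. By Lemma 3 with $d=2\delta$, on $[0,2\delta]$ the variances are at most $C_2t$ and the upward steps of $\mu$ are at most $C\delta^2$.

*There is $q_0\in[0,\delta)$ with $\mu(q_0)\le x$.* In case (b), apply Lemma 3 with $Nd^3=\ln N$ to the smallest nonnegative $q$.

In case (a), suppose the claim fails along a subsequence, and fix $1/4<y'<y$. By (F3), there is $\alpha>0$ with $\mathbb P_q(X\le y'\ln N)\le N^{-\alpha}$ for all $|q|<\delta$. Apply (22) at the level $\frac14\ln N$, whose cutoff is smaller than $\delta$, with $x'=y'\ln N$. Apply (23) at the level $y'\ln N$.

Together these give $\mathbb P(X\ge\frac14\ln N)\le N^{-1/3-\alpha'}$ for some $\alpha'>0$. This contradicts Section IV B.

*The smallest $q_1\ge\delta$ satisfies $\mu(q_1)\ge x+t$.* Since $N\delta^4=o(t)$, (19) gives $\pi_{q_1}\ge e^{-t}$. By (18) and (21),

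$$\mathbb P_{q_1}(X\le x+t)\le\mathbb P_{q_1}(B)+\pi_{q_1}^{-1}e^{2(x+t)}\mathbb P(B^c)\le e^{-6t}+e^{-t}<\tfrac12.$$

The claim follows because the mean is at least the median.

Now put $a=\sqrt{2C_2t}=o(t)$. Between $q_0$ and $q_1$, the sequence $\mu(q)$ crosses the interval $[x+a,x+a+1]$ with upward steps at most $C\delta^2$. So it takes at least $\delta^{-2}/C$ values in that interval. For each corresponding $q$, Chebyshev's inequality gives $\mathbb P_q(x\le X\le x+2a+1)\ge1/2$.

By (18) and (19),

$$\mathbb P(X\ge x)\ge C^{-1}e^{-2x-4a}\,\delta^{-2}N^{-1/2}e^{-CN\delta^4}=N^{1/6}e^{-2x-o(t)}.$$

This completes the proof of (a) and (b).

### D. The Moments

Let $0<n<2$ and write $\mathbb EW^n=\int ne^{nx}\,\mathbb P(X\ge x)\,dx$.

The range $x\le-\frac1{12}\ln N$ contributes at most $N^{-n/12}$. The range $x\ge y_1\ln N$ is negligible for a large constant $y_1$, because $\mathbb P(X\ge x)\le e^{-2x}\mathbb EW^2\le CN^{1/4}e^{-2x}$. In between, the convergence in (a) is uniform by monotonicity.

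The exponent is therefore $\max_y[ny-\kappa(y)]=n(n-1)/12$, attained at $y=(2n-1)/12$. ∎

## V. On the Matching Argument

At the critical temperature, the slope two found in [2] is correct all the way down to $x=\frac14\ln N$. What the large deviation function cannot detect is the prefactor $N^{1/6}$. With this prefactor, the line $2y-\frac16$ is tangent to the parabola of the central limit theorem. The two regimes thus match with a continuous slope, but at a distance of order $\sqrt{\ln N}$ standard deviations from the center of the peak. This reconciles the exponential tail with the diverging variance.

Above the critical temperature the two regimes meet at a corner. At $x=z\sqrt N$, Theorem 1 gives the rate $\min\{z^2/(2s^2),I\}$ at speed $N$, and Theorem 2 shows that different samples dominate on the two sides.

Proposition 2 also shows that free energies at an arbitrarily small extensive distance from the typical one have a finite rate. They are missed in [2] because the Legendre transform of the moments recovers only the convex envelope of a rate function.

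## VI. Conclusions

For Gaussian couplings and zero field, we have determined how the peak of the free-energy distribution joins its tail on the side of low free energies. The junction occurs at $s\sqrt{2NI_\beta}$ for each fixed $0<\beta<1$, and at $\frac14\ln N$ for $\beta=1$.

The tail estimates are logarithmic asymptotics. They are not uniform as $\beta\uparrow1$, and Theorem 2 does not cover the window $x_N/x_*\to1$. Lemma 1 holds at every temperature, and it would be interesting to find useful stopping rules below the critical one.

## Appendix A: Spiked Matrices

We prove Lemma 2. Both arguments are standard.

*(i)* Let $g$ be a standard Gaussian vector. For unit vectors $v,v'$,

$$\mathbb E(v^TJv-v'^TJv')^2=\frac4N\big(1-(v\cdot v')^2\big)\le\frac4N|v-v'|^2.$$

The Sudakov–Fernique inequality, in its version for processes with equal means [16], gives

$$\mathbb E\lambda_{\max}(J+\theta\Pi)\le\mathbb E\max_{|v|=1}\Big[\frac{2g\cdot v}{\sqrt N}+\theta|\Pi v|^2\Big].$$

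With $b=|v-\Pi v|$, the bracket is at most

$$\frac{2|\Pi g|}{\sqrt N}+\frac{2b|g|}{\sqrt N}+\theta(1-b^2)\le\frac{2|\Pi g|}{\sqrt N}+\theta+\frac{|g|^2}{N\theta}.$$

The expectation is thus at most $2\sqrt{k/N}+\theta+\theta^{-1}$. The top eigenvalue is $\sqrt{2/N}$-Lipschitz in the underlying standard Gaussians, and concentration finishes the proof.

*(ii)* Tridiagonalize $J$ starting from $v$, as in [17, 18]. The resulting entries are independent. The diagonal entries $\alpha_k$ are $\mathcal N(0,2/N)$. The off-diagonal entry $b_k$ is $N^{-1/2}$ times the norm of a standard Gaussian vector in dimension $N-k$. The spike adds $\theta$ to the first diagonal entry.

Let $\xi_k=\sqrt\gamma\,\theta^{1-k}$, so that $\sum_{k\ge1}\xi_k^2=1$ and $\sum_{k\ge1}k\xi_k^2=1/\gamma$. The quadratic form at $(\xi_1,\dots,\xi_N)$ is

$$F=\theta\gamma+\sum_{k\le N}\alpha_k\xi_k^2+\frac2\theta\sum_{k<N}b_k\xi_k^2.$$

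This vector has norm at most one, so the top eigenvalue is at least $F$ whenever $F>0$.

The norm of a standard Gaussian vector has variance at most one. Hence $\mathbb Eb_k\ge\sqrt{1-(k+1)/N}\ge1-(k+1)/N$ for $k<N$. The last expression is negative for $k\ge N$, so summing it over all $k\ge1$ still gives a lower bound:

$$\mathbb EF\ge\theta\gamma+\frac2\theta\Big(1-\frac{1+1/\gamma}N\Big)\ge\theta+\frac1\theta-\frac4{N\gamma}.$$

The squared Lipschitz constant of $F$ in the underlying standard Gaussians is at most $6N^{-1}\sum\xi_k^4\le6\gamma/N$. Concentration gives the claim. ∎

## Appendix B: The Free Energy with Two Planted Replicas

We prove Lemma 3. After a gauge transformation, the sites form two blocks of sizes $N_{1,2}=N(1\pm q)/2$. The matrix $\Sigma_2$ adds the coupling $2/N$ to each pair inside a block. Let $M_j$ be the sum of the spins in block $j$, and let $H$ be the unshifted Hamiltonian. Under $\mathbb P_q$,

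$$W=2^{-N}\sum_\sigma\exp\Big(H(\sigma)-\frac{N-1}4-1+\frac{(1+q)M_1^2}{2N_1}+\frac{(1-q)M_2^2}{2N_2}\Big). \tag{B1}$$

Dropping the squares gives $\mu(q)\ge\mathbb EX-1$. By (F1) and (F2), it follows that $\mu(q)\ge-\ln N\ge-Nd^3$.

Let $\widetilde W\ge W$ be the expression (B1) with both $1\pm q$ replaced by $\theta=1+2d$. We first show that

$$\mathbb E\widetilde W^{1/2}\le e^{CNd^3}. \tag{B2}$$

Together with (F3) and the lower bound on $\mu(q)$, this gives the first two claims of the lemma.

*Proof of (B2).* We use the replica-symmetric bound of Guerra and Talagrand [6] at replica number $1/2$. We have

$$e^{\theta M_j^2/(2N_j)}\le\sum_{h_j}e^{h_jM_j-N_jh_j^2/(2\theta)},$$

where $h_j$ ranges over the $N_j+1$ possible values of $\theta M_j/N_j$. Therefore

$$\widetilde W^{1/2}\le\sum_{h_1,h_2}W_h^{1/2}\,e^{-\sum_jN_jh_j^2/(4\theta)},\qquad W_h=2^{-N}\sum_\sigma e^{H(\sigma)-(N-1)/4+h_1M_1+h_2M_2}. \tag{B3}$$

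Put $p=50d\le1$. Add to $H$ an independent centered Gaussian constant of variance $(Np^2+1)/2$. At overlap $R$, the covariance becomes $N(R^2+p^2)/2$. This is at least $NpR$, the covariance of $\sqrt p\,g\cdot\sigma$.

Kahane's inequality [19] states that increasing all covariances decreases the expectation of a concave function of a positive combination of mean-one Gaussian exponentials. Applied to the square root, it gives

$$2\ln\mathbb EW_h^{1/2}\le\frac18+\sum_jN_j\Big[\varphi(h_j)-\frac p2+\frac{p^2}8\Big],\qquad \varphi(h)=2\ln\mathbb E\cosh^{1/2}(h+\sqrt pz), \tag{B4}$$

where $z$ is standard normal.

The function $\varphi$ is even, and Taylor expansion gives $\varphi(0)=p/2-p^2/8+O(p^3)$. Let $\nu$ be the law of $\zeta=h+\sqrt pz$ tilted by $\cosh^{1/2}\zeta$. Then

$$\varphi''(h)=1-\mathbb E_\nu\tanh^2\zeta+\tfrac12\operatorname{Var}_\nu\tanh\zeta\le1-\tfrac12\mathbb E_\nu\tanh^2\zeta.$$

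Both $\cosh^{1/2}\zeta$ and $\tanh^2\zeta$ increase with $|\zeta|$, so

$$\mathbb E_\nu\tanh^2\zeta\ge\mathbb E\tanh^2\zeta\ge\mathbb P(z\ge1)\tanh^2\sqrt p\ge\tfrac2{25}p.$$

Hence $\varphi''\le1-2d\le1/\theta$, and $\varphi(h)-h^2/(2\theta)\le\varphi(0)$. By (B4), each term of (B3) has expectation at most $e^{1+CNd^3}$. There are at most $(N+1)^2$ terms and $\ln N\le Nd^3$, so (B2) follows.

*The increments.* By Jensen's inequality, $\ln\widetilde W-\ln W\ge d\langle M_1^2\rangle/(2N_1)$. Take expectations, and use (B2) and $\mu(q)\ge-Nd^3$. This gives

$$\mathbb E_q\langle M_1^2\rangle/N_1\le CNd^2. \tag{B5}$$

Passing from $q$ to $q-2/N$ moves one site $i$ from the first block to the second. Let $M_j'$ be the block sums without site $i$. Let $\psi_j(u)$ be the mean of $X$ when the added interaction of site $i$ is replaced by $2u\sigma_iM_j'/N$, with all other couplings unchanged. Then

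$$\mu(q)=\psi_1(1),\qquad \mu(q-2/N)=\psi_2(1),\qquad \psi_1(0)=\psi_2(0).$$

Each $\psi_j$ is convex. Each is also even, as one sees by reversing $\sigma_i$ together with its Gaussian couplings. Thus $\psi_2(1)\ge\psi_2(0)$, and

$$\mu(q)-\mu(q-2/N)\le\psi_1'(1)=\frac2N\,\mathbb E_q\langle\sigma_iM_1'\rangle\le\frac{2\,\mathbb E_q\langle M_1^2\rangle}{NN_1}.$$

The last step uses the symmetry between the sites of the first block. By (B5), the right side is at most $Cd^2$. ∎
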